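# High-Dimensional Smoothed Quantile Regression: Local Curvature and the Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution smoothing is used in sparse quantile regression because it gives the empirical loss curvature near the true parameter. With $n$ observations, $p$ covariates and sparsity $s$, Tan, Wang and Zhou (2022) certify this curvature for bandwidths $h\gtrsim (s\log p/n)^{1/2}$. We determine how small $h$ can be on the cone-shaped neighborhood of radius $(s\log p/n)^{1/2}$ where their analysis takes place. Suppose the covariates are sub-exponential, and the conditional error density is Lipschitz and bounded above and below at zero. Then the restricted eigenvalues of the Hessian stay away from zero throughout the neighborhood for all small $h\gtrsim (s\log p/n)^{2/3}$.

The exponent $2/3$ cannot be improved. For standard Gaussian covariates and independent errors, with $p\ge n$, $s\to\infty$ and $s\log p\le n^{1-c}$, we find the exact limit of the smallest restricted eigenvalue for every bounded symmetric unimodal kernel. The limit is the value of an optimal transport problem. For compactly supported kernels there is an explicit critical bandwidth, below which the loss is affine on an open part of the neighborhood. In the same model we obtain the exact order of the uniform fluctuation of the intercept score. The weaker curvature condition anchored at the true parameter, which suffices for estimation error bounds, holds down to $h\asymp s\log p/n$.

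## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates act on different parts of a response distribution, and it tolerates heavy-tailed errors. When the covariates outnumber the observations, it is usually combined with a sparsity-inducing penalty. Belloni and Chernozhukov (2011) showed that the $\ell_1$-penalized estimator of an $s$-sparse vector converges at the rate $(s\log p/n)^{1/2}$.

The check loss has no second derivative to work with, which complicates both computation and theory. Fernandes, Guerre and Horta (2021) proposed convolving it with a kernel of bandwidth $h$. The method was developed for growing dimension by He et al. (2023), and for sparse models by Tan, Wang and Zhou (2022) and Man et al. (2024). Smoothing creates a bias of order $h^2$, so one wants the smallest bandwidth that still supplies curvature.

Tan, Wang and Zhou (2022) establish restricted strong convexity around the true parameter, on the intersection of an $\ell_1$-cone with a ball of radius $r$. Their argument builds on Loh (2017) and requires $r\lesssim h$. The ball has to contain the estimator, so this forces $h\gtrsim(s\log p/n)^{1/2}$. The same restriction appears in recent extensions, such as Atanane, Mkhadri and Oualkacha (2026). Counting the residuals that fall within one bandwidth of zero suggests that $h\asymp s\log p/n$ might be enough. To our knowledge, the correct order has not been determined.

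In this paper we show that the answer depends on where the curvature is required.

1. *Along segments that start at the true parameter*, $h\gtrsim s\log p/n$ suffices for sub-exponential designs (Theorem 3.1(b)). This is the condition used in estimation error bounds.
2. *At every point of the neighborhood*, $h\gtrsim(s\log p/n)^{2/3}$ suffices for sub-exponential designs (Theorem 3.1(a)). This order is necessary for the standard Gaussian design with $p\ge n$, $s\to\infty$ and $s\log p\le n^{1-c}$. There we compute the limiting curvature and the critical bandwidth exactly (Theorem 3.2 and Corollary 3.1). This condition is the relevant one for a Newton step or a plug-in Hessian at a point known only to lie in the neighborhood.

In the same Gaussian model, the critical bandwidth also governs the centered intercept score. Its largest increment over the neighborhood has exact order $\min\{(s\log p/n)^{2/3},\ s\log p/(nh^{1/2})\}$ (Theorem 3.3).

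The lower bounds come from perturbations with many tiny coordinates. Such a perturbation can push a chosen group of residuals in chosen directions while barely moving the others. Related cube-root laws are known for random hyperplane tessellations (Dirksen and Mendelson, 2021; Dirksen, Mendelson and Stollenwerk, 2022) and for maximum $\ell_1$-margin classifiers (Chinot et al., 2022; Stojanovic, Donhauser and Yang, 2024). We borrow two ideas from the tessellation papers: combining a net with a local oscillation bound, and acting only on the nearest hyperplanes. The case $h=0$ of Theorem 3.3 is a close relative of their sharp estimate. Montanari and Zhou (2022) used Gordon's inequality to confine projections of Gaussian data to a Wasserstein ball when $n$ and $p$ are proportional. We use it in a shrinking window of residuals and show that the resulting curvature bound is attained.

Section 2 defines the two notions of curvature. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

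**Notation:** We write $\mathbf e_j$ for the coordinate vectors, $\|u\|_\Sigma=(u^{\rm T}\Sigma u)^{1/2}$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. The vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. The letter $Z$ denotes a standard normal variable. Positive constants $c,C$ may change from line to line, and $\lesssim,\gtrsim,\asymp$ hide such constants. "With high probability" means with probability tending to one.

## 2 Sparse quantile regression: smoothing and local curvature

### 2.1 The smoothed loss

Let $(y_i,x_i)$, $i\le n$, be independent copies of $(y,x)$, where
$$y=x^{\rm T}\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau .$$
The first coordinate of $x\in\mathbb R^p$ equals one. Let $X$ be the $n\times p$ design matrix and $\Sigma=\mathbb E(xx^{\rm T})$. The residuals at $\beta^*+\delta$ are $R_i(\delta)=\varepsilon_i-x_i^{\rm T}\delta$.

For a kernel $K$ with distribution function $\bar K$, put $K_h=h^{-1}K(\cdot/h)$. With $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$, the smoothed loss is
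$$\hat Q_h(\beta^*+\delta)=\frac1n\sum_{i=1}^n(\rho_\tau*K_h)(R_i(\delta)).$$
Its gradient is $n^{-1}\sum_i\{\bar K(-R_i(\delta)/h)-\tau\}x_i$, and its Hessian is
$$H_h(\delta)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{R_i(\delta)}h\Big)x_ix_i^{\rm T}.\tag{2.1}$$
If $K$ has jumps, we take (2.1) as the definition of $H_h$.

### 2.2 Two notions of curvature

As in Tan, Wang and Zhou (2022), the neighborhood is a ball intersected with a cone. We write it, and its set of unit directions, as
$$\Theta=\Theta(r,l)=\{\delta:\|\delta\|_\Sigma\le r,\ \|\delta\|_1\le l\|\delta\|_\Sigma\},\qquad V=\{v:\|v\|_\Sigma=1,\ \|v\|_1\le l\}.$$
Set
$$q_n=l^2\log(2p)/n,\qquad b=lr .$$
The errors of their penalized estimators lie in $\Theta$ with $l\asymp s^{1/2}$ and $r\asymp q_n^{1/2}$. We call this choice the *statistical scale*.

**Definition 2.1.** The *uniform curvature* and the *anchored curvature* are
$$\hat\kappa_h=\inf_{\delta\in\Theta}\inf_{v\in V}v^{\rm T}H_h(\delta)v,\qquad
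\hat\kappa_h^\circ=\inf_{\delta\in\Theta\setminus\{0\}}\frac{\langle\nabla\hat Q_h(\beta^*+\delta)-\nabla\hat Q_h(\beta^*),\delta\rangle}{\|\delta\|_\Sigma^2}.$$

Integrating along rays gives $\hat\kappa_h^\circ\ge\hat\kappa_h$. The local restricted strong convexity event of Tan, Wang and Zhou (2022) is $\{\hat\kappa_h^\circ\ge\kappa\}$. For $r\lesssim h$, they verify this event and a variant whose anchor may move within the support of $\beta^*$.

## 3 Statistical theory

We first give sufficient bandwidths for general designs. We then solve a Gaussian model exactly, which shows that these bandwidths are of the right order.

### 3.1 Sufficient bandwidths

**(C1)** Almost surely, the conditional density $f_{\varepsilon|x}$ is $c_f$-Lipschitz and $0<\underline f\le f_{\varepsilon|x}(0)\le\bar f$.

**(C2)** $K$ is a bounded symmetric probability density that is non-increasing on $[0,\infty)$.

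**(C3)** $\Sigma$ is positive definite, $\max_j\Sigma_{jj}\le\sigma_x^2$, and $\mathbb P(|x^{\rm T}u|\ge\upsilon_0t\|u\|_\Sigma)\le2e^{-t}$ for all $u\ne0$ and $t\ge0$.

Conditions (C1) and (C3) are the model assumptions of Tan, Wang and Zhou (2022). Condition (C2) covers their uniform, Gaussian, Laplacian, logistic and Epanechnikov kernels. Any such kernel can be rescaled so that $K(1)>0$.

**Theorem 3.1.** *Assume (C1)–(C3) and $K(1)>0$. There are $c,C>0$, depending only on $(\underline f,\bar f,c_f,\upsilon_0,\sigma_x)$, such that the following holds for $l\ge1$ and $h,r\in(0,c]$.*

*(a) If $h\ge Cq_n(1+r^2/h^2)$, then $\hat\kappa_h\ge K(1)\underline f/2$ with probability at least $1-2e^{-cnh}$.*

*(b) If $h\ge Cq_n$, then $\hat\kappa^\circ_h\ge K(1)\underline f/2$ with probability at least $1-2e^{-cnh}$.*

Neither part requires $r\lesssim h$. The condition in (a) amounts to $h\gtrsim q_n\vee(r^2q_n)^{1/3}$. At the statistical scale this is $h\gtrsim(s\log p/n)^{2/3}$.

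**Remark 3.1 (The cost of smoothing).** In Sections 4.2 and 4.3 of Tan, Wang and Zhou (2022), the lower bound on $h$ serves only to secure the event in (b) at a radius of order $q_n^{1/2}$. When $s\log p/n$ is small enough, their error bounds therefore remain valid for small $h\gtrsim s\log p/n$. The term $h^2$ in their oracle rate can then be of order $(s\log p/n)^2$ instead of $s\log p/n$.

### 3.2 Exact curvature and the critical bandwidth

The remaining results concern the following special case of (C1) and (C3).

**(G)** The covariates are $x=(1,\tilde x^{\rm T})^{\rm T}$ with $\tilde x\sim N(0,I_{p-1})$. The error is independent of $x$ and has a fixed Lipschitz density $f$ with $f_0=f(0)>0$. As $n\to\infty$, we have $p\ge n$, $l\to\infty$, $r\to0$ and $r\ge n^{c_0}q_n$ for a fixed $c_0>0$.

At the statistical scale, the growth conditions hold if $p\ge n$, $s\to\infty$ and $s\log p\le n^{1-c}$. Define
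$$L=\log p-\tfrac23\log(nb),\qquad h_*=\Big(\frac{3b^2L}{nf_0}\Big)^{1/3}.\tag{3.1}$$
Under (G) we have $L\asymp\log p$, so $h_*\asymp(r^2q_n)^{1/3}$.

The kernel enters through its Moreau envelope. For $\gamma>0$ and $a\ge0$, let
$$\Psi_\gamma(u,a)=\inf_{w\in\mathbb R}\{aK(w)+\gamma(w-u)^2\},\qquad \Phi(\gamma)=\mathbb E\int\Psi_\gamma(u,Z^2)\,du,$$
and put
$$\Gamma_K(t)=\sup_{\gamma>0}\Big\{\Phi(\gamma)-\frac{2\gamma}{3t^3}\Big\}\quad(0<t<\infty),\qquad\Gamma_K(0)=0,\quad\Gamma_K(\infty)=1.\tag{3.2}$$

**Theorem 3.2.** *Assume (C2) and (G). If $h\to0$ and $h/h_*\to t\in[0,\infty]$, then*
$$\hat\kappa_h\longrightarrow f_0\,\Gamma_K(t)\quad\text{in probability}.$$

In particular, the uniform curvature tends to zero when $h=o(h_*)$. The term $(r^2q_n)^{1/3}$ in Theorem 3.1(a) therefore cannot be reduced for any kernel satisfying (C2).

Formula (3.2) has a transport interpretation. On the scale $h$, the residuals near zero look like Lebesgue measure, and each carries a weight $(x_i^{\rm T}v)^2$. Lemma B.3 shows that $\Gamma_K(t)$ is the infimum of $\mathbb E\int Z^2K(u+D)\,du$ over displacements $D$ with $\mathbb E\int D^2du<2/(3t^3)$. Thus searching $\Theta$ for low curvature amounts to searching a quadratic Wasserstein ball of residual distributions. This type of duality is familiar from distributionally robust optimization (Gao and Kleywegt, 2023).

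**Proposition 3.1.** *Assume (C2).*

*(i) $0\le\Gamma_K(t)\le\int K(|u|\vee t^{-1})\,du$ for $0<t<\infty$.*

*(ii) If $K$ is positive on $(-1,1)$ and zero outside $[-1,1]$, then $\Gamma_K(t)>0$ if and only if $t>1$.*

*(iii) For the uniform kernel and $t>1$, $\Gamma_K(t)=\mathbb E\{Z^2(1-\theta|Z|)_+\}$, where $\theta$ solves $\mathbb E\min(1,\theta|Z|)^3=t^{-3}$. Hence $1-\Gamma_K(t)\sim(8/\pi)^{1/3}t^{-1}$ as $t\to\infty$.*

*(iv) If $K$ is absolutely continuous with $K'\in L^2(\mathbb R)$, then $1-\Gamma_K(t)\sim\sqrt2\,\|K'\|_{L^2}\,t^{-3/2}$ as $t\to\infty$.*

By (iii) and (iv), the Gaussian and Epanechnikov kernels approach the population curvature $f_0$ faster than the uniform kernel does. By (i), the unbounded support of the Gaussian kernel helps little below $h_*$, since then $\Gamma_K(t)\lesssim t^{-1}e^{-1/(2t^2)}$.

**Corollary 3.1 (The widest empty slab).** *Under (G),*
$$\frac1{h_*}\sup_{\delta\in\Theta}\min_{i\le n}|R_i(\delta)|\longrightarrow1\quad\text{in probability}.$$
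*If $K$ vanishes outside $[-1,1]$ and $\limsup h/h_*<1$, then with high probability $\hat Q_h$ is affine on a non-empty open subset of $\beta^*+\Theta$.*

At the statistical scale, the points of this flat region attain the usual $\ell_1$- and $\ell_2$-error rates, yet the whole Hessian vanishes there. Coordinate Newton updates divide by a diagonal entry of the Hessian, so they are undefined at such points. An example is the uniform-kernel update in Section 3.1 of Tan, Wang and Zhou (2022); see also Yi and Huang (2017).

**Remark 3.2 (Sharpness of the anchored bound).** Assume (G), let $K$ vanish outside $[-1,1]$, and let $h=o(q_n)$. The number $N$ of indices with $|\varepsilon_i|\le h$ is then $o_{\mathbb P}(l^2\log p)$. By the Garnaev–Gluskin bound (see Foucart et al., 2010), the null space of any $N\times p$ matrix with $1\le N<p$ contains some $v\ne0$ with
$$\|v\|_1^2\le C\{1\vee N/\log(ep/N)\}\|v\|_2^2 .$$
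With high probability, some $v\in V$ is therefore orthogonal to all $N$ of these rows. The gradient is constant on a short segment from $\beta^*$ in the direction $v$, so $\hat\kappa_h^\circ=0$.

### 3.3 Uniform fluctuation of the score

Let $G_h(u)=\bar K(u/h)$ for $h>0$, and let $G_0(u)=\mathbb 1(u\ge0)$, which corresponds to no smoothing. The centered increment of the intercept score is
$$W_h(\delta)=\frac1n\sum_{i=1}^n(1-\mathbb E)\{G_h(-R_i(\delta))-G_h(-\varepsilon_i)\},$$
where the expectation is taken at fixed $\delta$.

**Theorem 3.3.** *Assume (C2), (G) and $0\le h\to0$. Put $\alpha_n=h_*^{3/2}(h\vee h_*)^{-1/2}$. There are $c,C>0$, depending only on $(f,K,c_0)$, such that with high probability*
$$c\,\alpha_n\le\sup_{\delta\in\Theta}|W_h(\delta)|\le C\alpha_n .$$

**Remark 3.3 (A benefit of smoothing).** The quantity $W_h$ is the stochastic remainder in a one-step correction of the intercept. Suppose the pilot estimator is known only to lie in $\beta^*+\Theta$, at the statistical scale. Without smoothing, the remainder is uniformly $o_{\mathbb P}(n^{-1/2})$ if and only if $s\log p=o(n^{1/4})$. Some bandwidth with $h^2=o(n^{-1/2})$ achieves the same if and only if $s\log p=o(n^{3/8})$.

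The second exponent matches the growth condition in $s^{8/3}$ used by He et al. (2023) and Tan, Wang and Zhou (2022). Their conditions concern low-dimensional or exactly sparse vectors, and we do not claim that those conditions are necessary.

## 4 Discussions

At the statistical scale, the bandwidth exponent $1/2$ of the existing theory can be raised to $1$ for curvature anchored at $\beta^*$, and to $2/3$ for curvature on the whole neighborhood. The Gaussian model shows that neither can be raised further in general.

Our lower bounds concern the worst point of $\Theta$. They do not say that a penalized estimator is inaccurate when $h<h_*$, and Remark 3.1 shows that its error bounds persist well below $h_*$. They do show that a guarantee of curvature at such bandwidths must use more about the evaluation point than its $\ell_1$- and $\ell_2$-errors, for example exact sparsity or independence from the sample.

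The exact constants are proved only under (G). We do not know whether they extend to other designs, or whether the iterates of a standard solver can enter the flat regions.

## Appendix A. Proofs of results in Section 3.1

For $\eta\in(0,1)$, let $\omega_\eta(a)=\min\{(|a|-\eta)_+,\eta^{-1}\}^2$. This function is $(2/\eta)$-Lipschitz, vanishes on $[-\eta,\eta]$, and satisfies
$$a^2-2\eta|a|-\eta^2a^4\le\omega_\eta(a)\le\min(a^2,\eta^{-2}).\tag{A.1}$$
All lemmas are proved in Appendix D.

**Lemma A.1.** *Assume (C1) and (C3). There are $\eta\le1/50$ and $c_1,C_1>0$, depending only on the constants in these conditions, with the following property. If $l\ge1$, $h,r\le c_1$ and $h\ge C_1q_n(1+r^2/h^2)$, then with probability at least $1-e^{-c_1nh}$,*
$$\frac1{nh}\sum_{i=1}^n\mathbb 1\{|R_i(\delta)|\le h\}\,\omega_\eta(x_i^{\rm T}v)\ge0.6\,\underline f\qquad\text{for all }\delta\in\Theta(r,l),\ v\in V.$$

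### A.1 Proof of Theorem 3.1

Part (a) follows from the lemma, because $K(u)\ge K(1)\mathbb 1(|u|\le1)$.

For (b), put $h_j=2^jh$ and $r_j=4h_j/\eta^2$. Apply the lemma to $(h_j,r_j)$ for $j=0$ and for every $j\ge1$ with $r_{j-1}<r$. Its hypotheses hold if $c$ is small and $C$ is large. The failure probabilities sum to at most $2e^{-c_1nh}$.

Write $\delta=tv$ with $v\in V$ and $0<t\le r$. The ratio defining $\hat\kappa_h^\circ$ equals $t^{-1}\int_0^tv^{\rm T}H_h(uv)v\,du$. If $t\le r_0$, the case $j=0$ gives the claim.

Otherwise $r_{j-1}<t\le r_j$ for some $j\ge1$, so that $h\le h_j\le\eta^2t/2$. We claim that for all real $a$ and $e$,
$$\frac{a^2}h\int_0^t\mathbb 1(|e-ua|\le h)\,du\ \ge\ \frac{\omega_\eta(a)}{h_j}\int_{\eta t}^{(1-\eta)t}\mathbb 1(|e-ua|\le h_j)\,du.\tag{A.2}$$
If the right side is non-zero, then $|a|>\eta$ and $e/a$ lies within $\eta t/2$ of $[\eta t,(1-\eta)t]$. The interval with center $e/a$ and half-width $h/|a|$ is then contained in $[0,t]$. Hence the left side equals $2|a|$, while the right side is at most $2|a|$.

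Average (A.2) over $(a,e)=(x_i^{\rm T}v,\varepsilon_i)$ and use the lemma at $(h_j,r_j)$. The ratio is at least $0.6(1-2\eta)K(1)\underline f\ge K(1)\underline f/2$. ∎

## Appendix B. Proofs of results in Section 3.2

Under (G), for large $n$ we have $l^2\le n^{1-c_0}$ and $nr\ge1$. Hence $1\le(nb)^{2/3}\le n^{1-c_0/3}$. Put $m=nh_*=(nb)^{2/3}(3L/f_0)^{1/3}$. Then
$$L\asymp\log p,\qquad h_*=o(r),\qquad m\gtrsim n^{2c_0/3}l^2\log p,\qquad nf_0h_*^3=3b^2L.\tag{B.1}$$
Moreover,
$$\log(p/k)\sim L\quad\text{whenever }|\log(k/m)|=O(\log\log p).\tag{B.2}$$
Being a Lipschitz density, $f$ is bounded.

The first lemma limits how far residuals can be moved. It is a form of Gordon's inequality.

**Lemma B.1.** *Let $A\in\mathbb R^{n\times p'}$, $z\in\mathbb R^n$ and $g\in\mathbb R^{p'}$ have independent standard normal entries. For every closed $S\subset\mathbb R^{p'}\times\mathbb R^n$,*
$$\mathbb P\{\exists(d,y)\in S:\ Ad=y\}\le2\,\mathbb P\big\{\exists(d,y)\in S:\ \big\|y-\|d\|_2z\big\|_2\le g^{\rm T}d\big\}.$$

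The second lemma realizes a prescribed displacement. Let $\delta^0=(r-h_*)\mathbf e_2$ and $U_i=R_i(\delta^0)$. The $U_i$ are i.i.d., and their density is bounded by $\|f\|_\infty$ and converges uniformly to $f$. Let $\xi_1,\dots,\xi_n$ be auxiliary independent uniform variables. Let $\mathcal F$ be the $\sigma$-field generated by $(\varepsilon_i,x_{i2},x_{i3},\xi_i)_{i\le n}$.

**Lemma B.2.** *Assume (G). Let $\Delta\in\mathbb R^n$ be $\mathcal F$-measurable, with $\|\Delta\|_2^2/(2b^2L)\to\theta^2\in(0,1)$ in probability. After enlarging the probability space, there are*

- *a deterministic $\sigma=o(h_*/\sqrt{\log n})$,*
- *a vector $z\sim N(0,I_n)$ independent of $\mathcal F$, and*
- *a random $d$ supported on $\{4,\dots,p\}$ with $\|d\|_2=\sigma$,*

*such that $\delta=\delta^0+d$ lies in the interior of $\Theta$ for large $n$, and*
$$R_i(\delta)=U_i-T_n\Delta_i-\sigma z_i\quad(i\le n),\qquad T_n\to1\text{ in probability}.$$
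*In particular, if $\|\Delta\|_\infty=O(h_*)$, then $\max_i|R_i(\delta)-(U_i-\Delta_i)|=o_{\mathbb P}(h_*)$.*

The third lemma collects two facts about (3.2). Let $\xi$ be uniform and independent of $Z$. Let $\mathcal D$ be the class of bounded measurable functions $D=D(u,Z,\xi)$ that vanish for large $|u|$ and for which $u+D$ is almost everywhere a continuity point of $K$.

**Lemma B.3.** *Assume (C2).*

*(a) For $0<t<\infty$,*
$$\Gamma_K(t)=\inf\Big\{\mathbb E\int Z^2K(u+D)\,du:\ D\in\mathcal D,\ \mathbb E\int D^2du<\frac2{3t^3}\Big\}.$$

*(b) The function $\phi(a)=\int\Psi_\gamma(u,a)\,du$ is 1-Lipschitz on $[0,\infty)$. If $\mu^2+\nu^2=1$, then $\mathbb E\,\phi\{(\mu+\nu Z)^2\}\ge\Phi(\gamma)$.*

### B.1 Proof of Theorem 3.2

**Step 1: An empty slab, and the case $t=0$.** Fix $\eta\in(0,1)$ and put $a=(1-\eta)h_*$. Take $\Delta_i=-\operatorname{sign}(U_i)(a-|U_i|)_+$. By (B.1),
$$\mathbb E\|\Delta\|_2^2\sim\tfrac23nf_0a^3=(1-\eta)^3\,2b^2L .$$
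The relative variance of $\|\Delta\|_2^2$ is $O(1/m)$. Lemma B.2 therefore gives an interior point $\delta$ of $\Theta$ with
$$|R_i(\delta)|\ge(|U_i|\vee a)-o_{\mathbb P}(h_*)\quad\text{uniformly in }i.\tag{B.3}$$
Taking $v=\mathbf e_1$, we obtain with high probability
$$\hat\kappa_h\le\frac1{nh}\sum_iK\Big(\frac{|U_i|\vee a}{2h}\Big).$$
The right side has mean at most $\|f\|_\infty\int K\{(|u|\vee(a/h))/2\}\,du$. If $h/h_*\to0$, this tends to zero by dominated convergence. The case $t=0$ follows, and we assume $t>0$ from now on.

**Step 2: Upper bound.** We have $\hat\kappa_h\le\mathbf e_1^{\rm T}H_h(0)\mathbf e_1\to f_0$ in probability. This settles the upper bound for $t=\infty$, and it covers the displacement $D=0$.

Let $t<\infty$, and let $D\in\mathcal D$ satisfy $0<\mathbb E\int D^2du<2/(3t^3)$. Put $D_i=D(U_i/h,x_{i3},\xi_i)$ and $\Delta_i=-hD_i$. By Chebyshev's inequality and (B.1),
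$$\frac{\|\Delta\|_2^2}{2b^2L}\to\frac{3t^3}2\,\mathbb E\int D^2du\in(0,1)\quad\text{in probability}.$$
Apply Lemma B.2 and take $v=\mathbf e_3$. For fixed $\eta>0$, write $K^\eta(w)=K\{(|w|-\eta)_+\}$. With high probability,
$$\hat\kappa_h\le\frac1{nh}\sum_ix_{i3}^2K^\eta(U_i/h+D_i).$$
The right side has variance $O(1/(nh))$, and its mean tends to $f_0\mathbb E\int Z^2K^\eta(u+D)\,du$. Let $\eta\downarrow0$, using dominated convergence and the continuity of $K$ at $u+D$. Lemma B.3(a) then gives $\hat\kappa_h\le f_0\Gamma_K(t)+o_{\mathbb P}(1)$.

**Step 3: Separating the large coordinates.** For the lower bound, fix $\gamma>0$ and $\eta\in(0,1)$. Put $B=2/(3t^3)$, with $B=0$ if $t=\infty$. Define
$$k_1=\Big\lfloor\frac m{\log p\,\log n}\Big\rfloor,\qquad k_0=\Big\lceil\frac{k_1}{\log n}\Big\rceil,\qquad\Lambda=\sum_{k=k_0}^{k_1}\frac1k .$$
By (B.1), we have $\Lambda\to\infty$, $k_1\log p=o(m)$ and $l^2\log n=o(k_0)$.

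Let $\delta\in\Theta$ and $v\in V$. Since $\|\delta\|_1\le b$, there is $k\in[k_0,k_1]$ for which the $k$th largest absolute coordinate of $\delta$ is at most $b/(k\Lambda)$. Let $J$ consist of the intercept, the $k$ largest coordinates of $\delta$ and the $k$ largest coordinates of $v$, all in absolute value. Then
$$\delta_{J^c}\in\mathcal T_k:=\{d:\|d\|_1\le b,\ \|d\|_\infty\le b/(k\Lambda),\ \|d\|_2\le r\},\qquad\|v_{J^c}\|_2^2\le l^2/k_0 .$$

Round $\delta_J$ and $v_J$ toward zero on the grid $p^{-5}\mathbb Z$, and call the results $\bar\delta$ and $\bar v$. For each $k$, at most $p^{Ck}$ triples $(J,\bar\delta,\bar v)$ arise. They satisfy $\|\bar\delta\|_2\le r$ and $\|\bar v\|_2=1-o(1)$ uniformly. With high probability $\max_{i,j}|x_{ij}|\le p$, and then
$$\|X(\delta_J-\bar\delta)\|_2\vee\|X(v_J-\bar v)\|_2\le p^{-2}.\tag{B.4}$$

**Step 4: Removing the small coordinates of $v$.** Let $N=\lceil65\,l^2\log p/\eta^2\rceil$, so that $N=o(m)$. Apply Lemma B.1 to the Gaussian columns of $X$, with
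$$S=\big\{(d,y):\|d\|_1\le l,\ \|d\|_2^2\le l^2/k_0,\ \#\{i:|y_i|\ge\eta/2\}\ge N\big\}.$$
With high probability, every such $d$ satisfies $\|d\|_2\|z\|_\infty\le\eta/4$ and $g^{\rm T}d\le2l\sqrt{\log p}$. In that case, every $(d,y)\in S$ has $\|y-\|d\|_2z\|_2\ge\eta\sqrt N/4>g^{\rm T}d$.

Hence, with high probability and for all $(\delta,v)$ at once, fewer than $N$ indices have $|x_i^{\rm T}v_{J^c}|\ge\eta/2$. At all other indices, (B.4) gives $(x_i^{\rm T}v)^2\ge a_i:=\omega_\eta(x_i^{\rm T}\bar v)$. Since $N=o(nh)$ and $a_i\le\eta^{-2}$,
$$v^{\rm T}H_h(\delta)v\ge F\{X(\delta-\bar\delta)\}-o(1),\qquad F(y):=\frac1{nh}\sum_ia_iK\Big(\frac{R_i(\bar\delta)-y_i}h\Big).\tag{B.5}$$

**Step 5: Controlling the small coordinates of $\delta$.** Fix $k$ and a triple, and set
$$\lambda=f_0\{\Phi(\gamma)-\gamma B-(7+8\gamma B)\eta\}.$$
Condition on the errors and on the columns in $J$; these determine $F$. Apply Lemma B.1 to the remaining columns, with
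$$S=\mathcal T_k\times\big\{y:\operatorname{dist}(y,\{F\le\lambda\})\le p^{-2}\big\},$$
and then average over the conditioning. We bound the right side of the lemma using three events.

(i) $\|z\|_2\le2\sqrt n$. This fails with probability at most $e^{-n/2}$.

(ii) $\sup_{d\in\mathcal T_k}g^{\rm T}d\le(1+\eta)b\sqrt{2L}$. With $u_k=\sqrt{2\log(p/k)}$, the supremum is at most $bu_k+(b/k)\sum_j(|g_j|-u_k)_+$. Its mean is therefore at most $b(u_k+1)\sim b\sqrt{2L}$, by (B.2). It is also $b/\sqrt{k\Lambda}$-Lipschitz in $g$. By Gaussian concentration, (ii) fails with probability at most $e^{-\eta^2k\Lambda L/4}$ for large $n$.

(iii) For every $\sigma\in[0,r]\cap p^{-3}\mathbb Z$,
$$\frac1{nh}\sum_i\Psi_\gamma\Big(\frac{R_i(\bar\delta)-\sigma z_i}h,\,a_i\Big)\ge f_0\{\Phi(\gamma)-6\eta\}.$$
The summands are i.i.d. with values in $[0,K(0)\eta^{-2}]$. Their mean is
$$h\,\mathbb E\int\Psi_\gamma(u,a_i)f(hu+x_i^{\rm T}\bar\delta+\sigma z_i)\,du=h\{f_0\mathbb E\phi(a_i)+o(1)\}.$$
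The error term is uniform, because $\Psi_\gamma(u,a_i)\le\eta^{-2}K(u)$, $f$ is bounded and Lipschitz, and $h,r\to0$. Lemma B.3(b) and (A.1) give $\mathbb E\phi(a_i)\ge\Phi(\gamma)-5\eta-o(1)$. By Bernstein's inequality, (iii) fails with probability at most $2p^3e^{-cnh}$.

Suppose (i)–(iii) hold and some $(d,y)\in S$ satisfies $\|y-\|d\|_2z\|_2\le g^{\rm T}d$. Since $b\ge1/p$, there are $y'$ with $F(y')\le\lambda$ and a grid value $\sigma$ such that $\|y'-\sigma z\|_2\le(1+2\eta)b\sqrt{2L}$. The definition of $\Psi_\gamma$ gives
$$F(y')\ge\frac1{nh}\sum_i\Psi_\gamma\Big(\frac{R_i(\bar\delta)-\sigma z_i}h,a_i\Big)-\frac{\gamma\|y'-\sigma z\|_2^2}{nh^3}\ge f_0\{\Phi(\gamma)-6\eta\}-\gamma(1+8\eta)\frac{2b^2L}{nh^3}.$$
By (B.1), $2b^2L/(nh^3)\to f_0B$. Thus $F(y')>\lambda$ for large $n$, which is a contradiction.

Now take a union bound over $k$ and the triples. The probability that $(d,Xd)\in S$ for some triple and some $d$ supported on its $J^c$ is at most
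$$2\sum_{k=k_0}^{k_1}p^{Ck}\big(e^{-n/2}+e^{-\eta^2k\Lambda L/4}+2p^3e^{-cnh}\big)\to0 .$$
Here we used $\Lambda\to\infty$, $L\asymp\log p$ and $k_1\log p=o(nh)$.

By (B.4) and (B.5), it follows that $\hat\kappa_h\ge\lambda-o(1)$ with high probability. Let $\eta\downarrow0$ and take the supremum over $\gamma$. For $t=\infty$, note that $\Phi(\gamma)\uparrow1$ as $\gamma\to\infty$, by monotone convergence. ∎

### B.2 Proof of Proposition 3.1

(i) Non-negativity follows by letting $\gamma\downarrow0$ in (3.2). For the upper bound, integrate
$$\Psi_\gamma(u,a)\le aK(|u|\vee t^{-1})+\gamma(t^{-1}-|u|)_+^2 .$$

(ii) For $a>0$, we have $\gamma^{-1}\Psi_\gamma(u,a)\uparrow(1-|u|)_+^2$ as $\gamma\downarrow0$. Hence $\Phi(\gamma)/\gamma\uparrow2/3$. The supremum in (3.2) is therefore positive exactly when $t>1$.

(iii) Here $\Psi_\gamma(u,a)=\min\{a/2,\gamma(1-|u|)_+^2\}$. With $\theta=(2\gamma)^{-1/2}$ and $Y=\min(1,\theta|Z|)$, integration gives
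$$\Phi(\gamma)=\mathbb E\{Z^2(1-Y)+\tfrac23\gamma Y^3\},\qquad\Phi'(\gamma)=\tfrac23\mathbb EY^3 .$$
Since $\Phi$ is concave, the maximum in (3.2) occurs where $\mathbb EY^3=t^{-3}$. As $t\to\infty$, we have $\theta^3\mathbb E|Z|^3\sim t^{-3}$ and $1-\Gamma_K(t)\sim\theta\,\mathbb E|Z|^3$. Finally, $\mathbb E|Z|^3=(8/\pi)^{1/2}$.

(iv) Let $K^*\in L^2(\mathbb R)$ be the uncentered Hardy–Littlewood maximal function of $K'$. Then $|K(u+d)-K(u)|\le|d|K^*(u)$. Consequently
$$\gamma\{aK(u)-\Psi_\gamma(u,a)\}=\sup_{|d|\le aK^*(u)}\big[\gamma a\{K(u)-K(u+d/\gamma)\}-d^2\big].$$
This is at most $a^2K^*(u)^2/4$. As $\gamma\to\infty$, it converges to $a^2K'(u)^2/4$ for almost every $u$. Dominated convergence and $\mathbb EZ^4=3$ give $1-\Phi(\gamma)\sim3\|K'\|_{L^2}^2/(4\gamma)$. The function $1-\Phi$ is positive and non-increasing, so minimizing $1-\Phi(\gamma)+2\gamma/(3t^3)$ yields the claim. ∎

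### B.3 Proof of Corollary 3.1

The lower bound is (B.3), since $\eta$ is arbitrary. For the upper bound, use the uniform kernel with $h=(1+\eta)h_*$. By Theorem 3.2 and Proposition 3.1(ii), $\hat\kappa_h>0$ with high probability. Every $\delta\in\Theta$ then has a residual in $[-h,h]$.

If $\limsup h/h_*<1$, take $\eta$ small in (B.3). With high probability, this gives an interior point of $\Theta$ at which all residuals lie outside $[-h,h]$. The gradient of $\hat Q_h$ is constant near that point. ∎

## Appendix C. Proof of Theorem 3.3

Put $w=h\vee h_*$. Then $\alpha_n^2w=h_*^3$ and $\alpha_n\le h_*\le r$ for large $n$. Also $\alpha_n\gtrsim rq_n^{1/2}\ge n^{-3/2}$.

**Step 1: Fixed perturbations.** For $|\mu|\le2r$ and $0\le\sigma\le r$, let
$$Y_i(\mu,\sigma)=G_h(\mu+\sigma z_i-\varepsilon_i)-G_h(-\varepsilon_i),$$
where the $z_i$ are independent standard normal variables, independent of the errors. Let $\bar Y(\mu,\sigma)$ be the sample mean and $M(\mu,\sigma)$ the expectation. The function $M$ is $\|f\|_\infty$-Lipschitz in each argument.

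For any shift $a$, the function $G_h(\cdot+a)-G_h$ has $L^1$-norm $|a|$ and is bounded by $\min\{1,K(0)|a|/h\}$. With $\varrho=r/(h\vee r)$, it follows that $\mathbb E|Y_i|^k\le k!\,C^kr\varrho^{k-1}$ for $k\ge2$. We also have $n\alpha_n^2/(r\varrho)\ge nh_*^3/r^2\asymp l^2\log p$. For $\eta\in(0,1]$, Bernstein's inequality therefore gives
$$\mathbb P\{|\bar Y(\mu,\sigma)-M(\mu,\sigma)|>\eta\alpha_n\}\le2e^{-c\eta^2l^2\log p}.\tag{C.1}$$

**Step 2: Upper bound.** Let $\gamma=\{1\vee K(0)\}/(\alpha_nw)$. For all real $u$ and $a$,
$$G_h(u-\alpha_n)-\gamma a^2\le G_h(u+a)\le G_h(u+\alpha_n)+\gamma a^2.\tag{C.2}$$
If $|a|\le\alpha_n$, this is monotonicity. If $|a|>\alpha_n$, it follows from $\min\{1,K(0)|a|/h\}\le\gamma a^2$.

Write $\delta=(\mu,d)$, with $\mu$ the intercept, and let $\tilde X$ be the matrix of Gaussian columns. Then $W_h(\delta)=\mathcal W(\mu,d,\tilde Xd)$, where
$$\mathcal W(\mu,d,y)=\frac1n\sum_i\{G_h(\mu+y_i-\varepsilon_i)-G_h(-\varepsilon_i)\}-M(\mu,\|d\|_2).$$
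Let $S_0$ consist of the pairs $(d,y)$ with $\|d\|_1\le b$, $\|d\|_2\le r$ and $|\mathcal W(\mu,d,y)|>C'\alpha_n$ for some $|\mu|\le r$. Apply Lemma B.1 to the closure of $S_0$, conditionally on the errors.

With high probability, $\|g\|_\infty\le2\sqrt{\log p}$ and $\|z\|_2\le2\sqrt n$. By (C.1) and $l\to\infty$, with high probability we also have $|\bar Y-M|\le\alpha_n$ at all points $(\bar\mu\pm\alpha_n,\bar\sigma)$ with $\bar\mu,\bar\sigma\in p^{-3}\mathbb Z$, $|\bar\mu|\le r$ and $0\le\bar\sigma\le r$.

Suppose that these events occur together with the event on the right side of Lemma B.1. Then there are $(d,y)\in S_0$, a corresponding $\mu$, and a grid point $(\bar\mu,\bar\sigma)$ within $p^{-3}$ of $(\mu,\|d\|_2)$ in each coordinate, such that
$$\frac1n\sum_i(\mu+y_i-\bar\mu-\bar\sigma z_i)^2\le\frac{9b^2\log p}n\le C\alpha_n^2w .$$
By (C.2) and the Lipschitz property of $M$, we get $|\mathcal W(\mu,d,y)|\le C''\alpha_n$, where $C''$ does not depend on $C'$. Choosing $C'>C''$ gives a contradiction, and Lemma B.1 yields the upper bound.

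**Step 3: Lower bound.** Choose $A>2$ with $\int_{|u|\le A-2}K\ge1/2$, and choose $\theta_0>0$ with $12A\theta_0^2<1$. Take $\Delta_i=2\theta_0\alpha_n\mathbb 1(|U_i|\le Aw)$. By (B.1), $\|\Delta\|_2^2/(2b^2L)\to12A\theta_0^2$ in probability.

Let $\delta$, $\sigma$ and $z$ be given by Lemma B.2. This $\delta$ has zero intercept and a deterministic norm $\sigma_1\le r$. We can write $\sigma z_i-U_i=\sigma_1z_i'-\varepsilon_i$, where the $z_i'$ are independent standard normal variables, independent of the errors. With high probability $T_n\ge1/2$. Monotonicity of $G_h$, together with (C.1) at $(0,\sigma_1)$, gives
$$W_h(\delta)\ge\frac1n\sum_iN_i-o_{\mathbb P}(\alpha_n),\qquad N_i=G_h(\sigma z_i-U_i+\Delta_i/2)-G_h(\sigma z_i-U_i).$$
If $\zeta$ is an independent variable with density $K$, then
$$\mathbb EN_i=\mathbb P\{0<U_i-\sigma z_i+h\zeta\le\theta_0\alpha_n,\ |U_i|\le Aw\}.$$
When $|\zeta|\le A-2$ and $|\sigma z_i|\le w$, the first condition implies the second. Hence
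$$\{1/2-o(1)\}f_0\theta_0\alpha_n\le\mathbb EN_i\le C\alpha_n .$$
Since $0\le N_i\le C\alpha_n/w$, their average has variance at most $C\alpha_n^2/(nw)=o(\alpha_n^2)$. The lower bound follows. ∎

## Appendix D. Proofs of auxiliary lemmas

### D.1 Proof of Lemma A.1

By (C3) and (A.1), we can fix $\eta\le1/50$ with $\mathbb E\omega_\eta(x^{\rm T}v)\ge0.95$ for all $v\in V$. Put $a_0=\underline f/(20c_f)$ and $\zeta=\eta^2\underline f/(40\bar f)$.

We use Maurey's approximation. Any $\delta\in\Theta$ is the mean of a random vector with values in $\{0,\pm b\mathbf e_1,\dots,\pm b\mathbf e_p\}$. Average $k=\lceil\{\sigma_xb/(\zeta h)\}^2\rceil$ independent copies of this vector. Some realization $\bar\delta$ of the average satisfies
$$\delta-\bar\delta\in\mathcal T:=\{d:\|d\|_\Sigma\le\zeta h,\ \|d\|_1\le2b\}.$$
There are at most $(2p+1)^k$ possible centers $\bar\delta$, and $k\log(2p+1)\le Cnq_n(1+r^2/h^2)\le Cnh/C_1$. Every center that is used satisfies $\|\bar\delta\|_\Sigma\le2c_1$.

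Fix such a center and let $\chi_i=\mathbb 1\{|R_i(\bar\delta)|\le h/2,\ |x_i^{\rm T}\bar\delta|\le a_0\}$. For $d\in\mathcal T$ and $v\in V$,
$$\mathbb 1\{|R_i(\bar\delta+d)|\le h\}\,\omega_\eta(x_i^{\rm T}v)\ \ge\ \psi_i(d,v):=\chi_i\Big[\omega_\eta(x_i^{\rm T}v)-\eta^{-2}\min\{1,2|x_i^{\rm T}d|/h\}\Big].$$

For $h\le2a_0$, Condition (C1) gives $\mathbb E(\chi_i\mid x_i)\le2\bar fh$. It also gives $\mathbb E(\chi_i\mid x_i)\ge0.9\underline fh$ when $|x_i^{\rm T}\bar\delta|\le a_0$. If $c_1$ is small, then $\mathbb P(|x^{\rm T}\bar\delta|>a_0)\le0.05\eta^2$ by Chebyshev's inequality. Therefore
$$\mathbb E\psi_i(d,v)\ge0.81\underline fh-4\eta^{-2}\bar f\zeta h\ge0.7\underline fh .$$

Let $\Omega=\sup_{d\in\mathcal T,v\in V}|n^{-1}\sum_i(1-\mathbb E)\psi_i(d,v)|$, and let $\pi_i$ be independent random signs. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), applied to the two terms of $\psi_i$ separately,
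$$\mathbb E\Omega\le C\Big(l+\frac bh\Big)\mathbb E\Big\|\frac1n\sum_i\pi_i\chi_ix_i\Big\|_\infty\le C\Big(l+\frac bh\Big)\sqrt{\frac{h\log(2p)}n}\le\frac{Ch}{\sqrt{C_1}} .$$
The second inequality is Bernstein's maximal inequality. It applies because $\mathbb E\chi_i|x_{ij}|^{j'}\le h\,j'!\,C^{j'}$ for all integers $j'\ge2$, and $nh\ge\log(2p)$.

Finally, $|\psi_i|\le\eta^{-2}$ and $\mathbb E\psi_i^2\le Ch$. Bousquet's (2002) inequality gives
$$\Omega\le2\mathbb E\Omega+C\sqrt{hu/n}+Cu/n\quad\text{with probability at least }1-e^{-u}.$$
Take $u=c'nh$ with $c'$ small, and take $C_1$ large. Then $\Omega\le0.1\underline fh$ with probability at least $1-e^{-c'nh}$. After increasing $C_1$ and decreasing $c_1$, a union bound over the centers completes the proof. ∎

### D.2 Proof of Lemma B.1

We use the following inequality of Gordon (1985). Let $P_{su}$ and $Q_{su}$ be finite centered Gaussian arrays. Suppose $\mathbb EP_{su}P_{s'u'}\ge\mathbb EQ_{su}Q_{s'u'}$ always, with equality when $s=s'$. Then, for any numbers $\lambda_{su}$,
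$$\mathbb P\{\min_s\max_u(P_{su}-\lambda_{su})<0\}\le\mathbb P\{\min_s\max_u(Q_{su}-\lambda_{su})<0\}.$$
By approximation with finite sets, we may use it for the continuous processes below on compact index sets.

First let $S$ be compact. For $s=(d,y)\in S$ and a unit vector $u$, put
$$P_{su}=u^{\rm T}Ad+\|d\|_2Z,\qquad Q_{su}=\|d\|_2u^{\rm T}z-g^{\rm T}d,$$
with $Z$ independent of $A$. The difference of covariances is $(\|d\|_2\|d'\|_2-d^{\rm T}d')(1-u^{\rm T}u')$. It is non-negative and vanishes when $d=d'$. Taking $\lambda_{su}=u^{\rm T}y+c$ and letting $c\downarrow0$ gives
$$\mathbb P\Big\{\min_S(\|Ad-y\|_2+\|d\|_2Z)\le0\Big\}\le\mathbb P\Big\{\min_S\big(\|y-\|d\|_2z\|_2-g^{\rm T}d\big)\le0\Big\}.$$
Restricting the left side to $\{Z\le0\}$ proves the claim. A closed set is an increasing union of compact sets, so the general case follows. ∎

### D.3 Proof of Lemma B.2

Let $a=\Delta/\|\Delta\|_2$, or any fixed unit vector if $\Delta=0$. Let $X_j$ be the $j$th column of $X$. Given $\mathcal F$, the variables $g_j=a^{\rm T}X_j$, $j\ge4$, are independent standard normal. Let $J$ index the $k=\lceil m\log n\rceil$ largest of them, and put
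$$d=\frac{\theta b}k\sum_{j\in J}\mathbf e_j,\qquad\sigma=\frac{\theta b}{\sqrt k}.$$
By (B.1), $\sigma^2\log n\lesssim h_*^2/L=o(h_*^2)$. For large $n$, we have $r-h_*\le\|\delta\|_2<r$ and $\|\delta\|_1\le r+\theta lr<l(r-h_*)$. Thus $\delta$ lies in the interior of $\Theta$.

Let $\bar g=k^{-1}\sum_{j\in J}g_j$. For fixed $\eta\in(0,1)$, the number of $g_j$ exceeding $(1-\eta)\sqrt{2L}$ is binomial, and by (B.2) its mean divided by $k$ tends to infinity. In the other direction, $\bar g\le u+k^{-1}\sum_j(g_j-u)_+$ for $u=\sqrt{2\log(p/k)}$, and the last term has mean at most one. Hence $\bar g/\sqrt{2L}\to1$ in probability.

Given $\mathcal F$, the components $X_j-g_ja$ are independent of the $g_j$, and hence of $J$. After adding an independent normal component along $a$, we may write
$$Xd=\theta b\,\bar g\,a+\sigma(z-aa^{\rm T}z),$$
where $z\sim N(0,I_n)$ is independent of $\mathcal F$. The claim holds with $T_n=(\theta b\bar g-\sigma a^{\rm T}z)/\|\Delta\|_2$ on the event $\{\Delta\neq0\}$, which has high probability. The last assertion follows from $\|z\|_\infty=O_{\mathbb P}(\sqrt{\log n})$. ∎

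### D.4 Proof of Lemma B.3

(a) Write $\mathsf v(D)=\mathbb E\int Z^2K(u+D)\,du$ and $\mathsf c(D)=\mathbb E\int D^2du$. We first show that
$$\inf_{D\in\mathcal D}\{\mathsf v(D)+\gamma\,\mathsf c(D)\}=\Phi(\gamma)\quad\text{for }\gamma>0.\tag{D.1}$$
The inequality "$\ge$" holds pointwise.

For the converse, let $w_1,w_2,\dots$ be a dense set of continuity points of $K$. For $|u|\le N$, let $D_N$ minimize $Z^2K(u+D)+\gamma D^2$ over $D\in\{0,w_1-u,\dots,w_N-u\}$. Put $D_N=0$ for $|u|>N$. Then $D_N\in\mathcal D$. Every $w$ is a limit of points $w_j$ with $|w_j|\ge|w|$, and these satisfy $K(w_j)\le K(w)$. The minimized integrands therefore decrease to $\Psi_\gamma(u,Z^2)$. They are dominated by $Z^2K(u)$, so (D.1) follows.

Let $P(B)=\inf\{\mathsf v(D):D\in\mathcal D,\ \mathsf c(D)<B\}$. This function is finite and non-increasing on $(0,\infty)$. It is convex, because $\xi$ can be used to mix two displacements.

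Fix $B=2/(3t^3)$. By (D.1), $P(B)\ge\Gamma_K(t)$. Let $-\gamma_0\le0$ be a subgradient of $P$ at $B$. Then $\mathsf v(D)+\gamma_0\mathsf c(D)\ge P(B)+\gamma_0B$ for all $D\in\mathcal D$. Hence $\Phi(\gamma)\ge P(B)+\gamma_0B$ for all $\gamma>\gamma_0$. Letting $\gamma\downarrow\gamma_0$ gives $\Gamma_K(t)\ge P(B)$.

(b) The function $\phi$ is concave and non-decreasing, with $0\le\phi(a)\le a$. It is therefore 1-Lipschitz. If $\nu=0$, the inequality is Jensen's.

Let $\nu\ne0$. A non-central chi-squared variable is a central one plus an independent compound Poisson sum of $\chi^2_2$ variables. Thus $(\sqrt s+\nu Z)^2$ has the law of $\nu^2Z^2+S_s$, where $(S_s)_{s\ge0}$ is an independent non-decreasing process with stationary independent increments.

Put $\psi(s)=\mathbb E\phi(\nu^2Z^2+S_s)$. Since $\phi$ is concave, the increments $\psi(s+s')-\psi(s)$ are non-increasing in $s$, so $\psi$ is concave. Let $Z'$ be an independent copy of $Z$. Then $\mu Z'+\nu Z$ is standard normal, and Jensen's inequality gives
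$$\Phi(\gamma)=\mathbb E\psi(\mu^2Z'^2)\le\psi(\mu^2)=\mathbb E\phi\{(\mu+\nu Z)^2\}.\qquad∎$$

## References

Atanane, A., Mkhadri, A. and Oualkacha, K. (2026). Sparse convoluted smooth hybrid quantile-expectile regression in high dimensions. arXiv:2611.38497.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* **39**.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**.

Chinot, G., Kuchelmeister, F., Löffler, M. and van de Geer, S. (2022). AdaBoost and robust one-bit compressed sensing. *Math. Stat. Learn.* **5**.

Dirksen, S. and Mendelson, S. (2021). Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *J. Eur. Math. Soc.* **23**.

Dirksen, S., Mendelson, S. and Stollenwerk, A. (2022). Sharp estimates on random hyperplane tessellations. *SIAM J. Math. Data Sci.* **4**.

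Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* **39**.

Foucart, S., Pajor, A., Rauhut, H. and Ullrich, T. (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* **26**.

Gao, R. and Kleywegt, A. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* **48**.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* **232**.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust $M$-estimators. *Ann. Statist.* **45**.

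Man, R., Pan, X., Tan, K. M. and Zhou, W.-X. (2024). A unified algorithm for penalized convolution smoothed quantile regression. *J. Comput. Graph. Statist.* **33**.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

Stojanovic, S., Donhauser, K. and Yang, F. (2024). Tight bounds for maximum $\ell_1$-margin classifiers. *Algorithmic Learning Theory*.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *J. R. Stat. Soc. B* **84**. arXiv:2109.05640.

Yi, C. and Huang, J. (2017). Semismooth Newton coordinate descent algorithm for elastic-net penalized Huber loss regression and quantile regression. *J. Comput. Graph. Statist.* **26**.
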